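\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cM{\mathcal{M}}
\newcommand\cW{\mathcal{W}}
\newcommand{\hybridAlg}{\mathrm{A}_{n}(\cM)}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\title[The bias of SAT-based fiber walks]{A net-flow proof of the bias bound
for SAT-based fiber walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Contingency Tables; SAT-sampling; Stationary Bias; Dobrushin Coefficient}

\begin{document}

\begin{abstract}
Conditional $p$-values for contingency tables can be estimated by a random walk
that alternates local moves with proposals from a SAT-sampler. If the sampler is
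only approximately uniform, the walk may be biased. Scharpfenecker and Windisch
bounded this bias by way of an auxiliary chain and its tilted stationary
distribution. We give a shorter proof that needs neither. Its only calculation
specific to the walk is the net flow of the target distribution across a cut
during one SAT-step. Changing the last line of the proof improves the bound by a
factor of at least four and extends it to samplers that are close to uniform
only in total variation.
\end{abstract}

\maketitle

\section{Introduction}

An exact test for a log-linear model compares an observed contingency table with
its \emph{fiber}, the set of all tables with the same sufficient statistics.
Since the work of \citet{DS98}, the resulting $p$-value is commonly estimated by
a Metropolis-Hastings walk on the fiber whose stationary distribution is the
conditional distribution $\rho$. Such walks use local moves and may mix slowly.
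\citet{SW25} therefore encode the fiber as a Boolean formula and introduce a
scheme $\hybridAlg$ in which every $n$-th proposal comes from a SAT-sampler.
The output probabilities of the sampler are unknown, so the acceptance rule
treats them as equal. Their main theorem \citep[Theorem~4.1]{SW25} bounds the
distance between $\rho$ and the stationary distribution $\rho_n$ of this scheme.

Their proof, the only one we know of, passes through a third distribution. A
first lemma shows that the chain made of SAT-steps alone is reversible with
respect to $\rho$ reweighted by the output law of the sampler. A second lemma
bounds the normalizing constant of this tilted distribution, then its density,
and then its distance to $\rho$. This distance is paid twice to control how far
one SAT-step moves $\rho$, and the contraction inequality of \citet{Dob56}
finishes the argument.

We observe that the effect of one SAT-step on $\rho$ can be written down
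exactly. If $p$ is the output law of the sampler, then the net mass carried from
a table $u$ to a table $v$ is
\[
  \bigl(p(v)-p(u)\bigr)\cdot\min\{\rho(u),\rho(v)\}.
\]
The first factor is the very quantity that almost uniformity makes small. This
identity replaces both lemmas and the passage through the tilted distribution.
We keep Dobrushin's contraction, prove the case we need, and obtain existence,
uniqueness and the bound together from the contraction principle.

The general tools behind the argument are classical. The symmetry of
$\min\{\rho(u),\rho(v)\}$ is the reason the Metropolis rule works
\citep{Met53,Has70}, and balancing flow across a cut is a textbook device
\citep{Kel79}. Bounds on the stationary bias by a one-step error times a
measure of mixing time appear in \citet{Sen88} and \citet{Mit05}.
\citet{KCW14} and \citet{RS18} use such bounds for inexact acceptance
probabilities, and \citet{RSQ24} survey the area. The general result nearest to
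ours is the perturbation bound in the form given by
\citet[Proposition~3]{JM17}: if a kernel has Dobrushin coefficient at most
$1-a$ and each row is changed by at most $\gamma$ in total variation, then the
stationary distribution moves by at most $\gamma/a$. Our bounds could also be
derived from it. To do so, one introduces an ideal chain with uniform proposals,
checks that it contracts and preserves $\rho$, compares the two kernels row by
row including their rejection masses, and settles uniqueness for the perturbed
chain separately. The proof below has no second chain and never evaluates a
rejection mass.

Section~\ref{s:basics} fixes the setting. Section~\ref{s:bias} states the
theorem and its sharpening, and Section~\ref{s:limits} discusses their scope.
The proofs are in Appendix~\ref{app:proof}, and Appendix~\ref{app:example}
gives a fiber on which the sharpened bound is attained.

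\section{Fibers, local walks and SAT-steps}\label{s:basics}

Let $\cF=\{u\in\NN^d: Au=b\}$ be a finite nonempty fiber of an integer matrix
$A$, and let $N=|\cF|$. The target distribution on $\cF$ is
$\rho(u)\propto 1/(u_1!\cdots u_d!)$. We write distributions as row vectors,
and for $S\subseteq\cF$ and a transition matrix $Q$ we put
$Q(u,S)=\sum_{v\in S}Q(u,v)$. With $x^+=\max\{x,0\}$, the total variation
distance of two distributions is
\[
  \tv{\mu-\nu}=\max_{S\subseteq\cF}\bigl(\mu(S)-\nu(S)\bigr)
  =\sum_{u}\bigl(\mu(u)-\nu(u)\bigr)^+
  =\frac12\sum_u|\mu(u)-\nu(u)|.
\]
If $g:\cF\to\RR$ satisfies $\max g-\min g\le\ell$, then discarding the negative
terms in the following sum gives
\begin{equation}\label{eq:osc}
  \EE_\mu[g]-\EE_\nu[g]
  =\sum_u\bigl(\mu(u)-\nu(u)\bigr)\bigl(g(u)-\min g\bigr)
  \le\ell\cdot\tv{\mu-\nu}.
\end{equation}
The \emph{Dobrushin coefficient} of $Q$ is
$c(Q)=\max_{u,v}\tv{Q(u,\cdot)-Q(v,\cdot)}$.

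Given a set of moves $\cM$, let $\cW$ be the transition matrix of the local
Metropolis-Hastings walk with moves $\cM$ and target $\rho$. Its only property
used here is $\rho\cW=\rho$.

Each call to the SAT-sampler returns an independent table with law $p$. For
$\epsilon\in[0,1)$, the sampler is \emph{$\epsilon$-uniform} if
\[
  \frac{1-\epsilon}{N}\le p(u)\le\frac{1+\epsilon}{N}
  \qquad\text{for all }u\in\cF.
\]
A \emph{SAT-step} from $u$ draws $v$ from $p$, moves to $v$ with probability
$\min\{1,\rho(v)/\rho(u)\}$, and otherwise stays at $u$. Its transition matrix
$K$ thus satisfies
\begin{equation}\label{eq:K}
  \rho(u)K(u,v)=p(v)\min\{\rho(u),\rho(v)\}\qquad\text{for }u\ne v.
\end{equation}
The scheme $\hybridAlg$ repeats a block of $n-1$ local steps followed by one
SAT-step. As in \citet[Appendix~A]{SW25}, a stationary distribution of
$\hybridAlg$ means one of the block kernel
\[
  P=\cW^{n-1}K.
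\]

\section{Bounding the bias of SAT-based fiber walks}\label{s:bias}

\subsection{\texorpdfstring{$\hybridAlg$}{An(M)} with almost uniform samplers}

The outer inequality in the following statement is the bound of
\citet[Theorem~4.1]{SW25}, and the hypotheses are theirs.

\begin{thm}\label{thm:main}
Suppose that the moves $\cM$ and the block length $n\ge1$ satisfy
$c(\cW^{n-1})<1$. For every $\epsilon$-uniform SAT-sampler, there is exactly one
stationary distribution $\rho_n$ of $\hybridAlg$, and
\[
  \tv{\rho_n-\rho}\;\le\;\frac{2\epsilon}{1-c(\cW^{n-1})}
  \;\le\;\frac{2\epsilon}{(1-\epsilon)\bigl(1-c(\cW^{n-1})\bigr)}.
\]
\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{app:proof}.
\end{proof}

Nothing is lost by looking at the walk only at the end of a block. After $j$
further local steps its law is $\rho_n\cW^j$, and \eqref{eq:osc} with
$g=\cW^j(\cdot,S)$ gives $\tv{\rho_n\cW^j-\rho}\le\tv{\rho_n-\rho}$. A
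conditional $p$-value is the $\rho$-probability of a set of tables, so the same
bound applies to the bias of its estimate from the stationary walk.

\subsection{\texorpdfstring{$\hybridAlg$}{An(M)} with arbitrary samplers}

\citet[Section~3]{SW25} also consider samplers, such as CMSGen, for which only
the total deviation from uniformity is controlled. Such a sampler may miss some
tables altogether, and then Theorem~\ref{thm:main} does not apply. The net-flow
identity still does.

\begin{thm}\label{thm:sharp}
Suppose that $c(\cW^{n-1})<1$ and $\sum_{u\in\cF}|p(u)-\frac1N|\le\eta$. There
is exactly one stationary distribution $\rho_n$ of $\hybridAlg$, and
\[
  \tv{\rho_n-\rho}\;\le\;\frac{\eta}{2\bigl(1-c(\cW^{n-1})\bigr)}.
\]
\end{thm}
\begin{proof}
This is shown at the end of Appendix~\ref{app:proof}.
\end{proof}

An $\epsilon$-uniform sampler satisfies the hypothesis with $\eta=\epsilon$.
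Table~\ref{tab:bounds} compares the resulting guarantees. By
Appendix~\ref{app:example}, the constant $\frac12$ cannot be lowered.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \multicolumn{2}{c}{SAT-sampler}\\
\cmidrule(l){2-3}
 & $\epsilon$-uniform & total deviation at most $\eta$\\
\midrule
\citet{SW25} & $2\epsilon/(1-\epsilon)$ & not covered\\
Theorem~\ref{thm:main} & $2\epsilon$ & not covered\\
Theorem~\ref{thm:sharp} & $\epsilon/2$ & $\eta/2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Upper bounds on $(1-c(\cW^{n-1}))\cdot\tv{\rho_n-\rho}$.}
\label{tab:bounds}
\end{table}

\section{Gains and limitations}\label{s:limits}

The flow computation shows where the bias comes from: a SAT-step shifts mass
between two tables only to the extent that the sampler prefers one of them. The
proofs use no structure of contingency tables and no reversibility of the local
walk. They hold for every positive distribution $\rho$ on a finite set and every
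kernel $\cW$ that preserves it.

The assumption $c(\cW^{n-1})<1$ remains, so nothing is claimed for moves that
leave the fiber disconnected. The bounds are informative only when the error of
the sampler is small compared with $1-c(\cW^{n-1})$. In particular, the
tolerance $\eta=1.8$ that \citet{SW25} quote for CMSGen is too large to give a
useful guarantee on $p$-values.

\begin{thebibliography}{99}

\bibitem[Diaconis and Sturmfels(1998)]{DS98}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Annals of Statistics}, 26:363--397, 1998.

\bibitem[Dobrushin(1956)]{Dob56}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains.~I.
\emph{Theory of Probability and Its Applications}, 1:65--80, 1956.

\bibitem[Hastings(1970)]{Has70}
W.~K. Hastings.
Monte Carlo sampling methods using Markov chains and their applications.
\emph{Biometrika}, 57:97--109, 1970.

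\bibitem[Johndrow and Mattingly(2017)]{JM17}
J.~E. Johndrow and J.~C. Mattingly.
Coupling and decoupling to bound an approximating Markov chain.
arXiv:1706.02040, 2017.

\bibitem[Kelly(1979)]{Kel79}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem[Korattikara et~al.(2014)]{KCW14}
A.~Korattikara, Y.~Chen, and M.~Welling.
Austerity in MCMC land: Cutting the Metropolis-Hastings budget.
In \emph{Proceedings of the 31st International Conference on Machine Learning},
pages 181--189, 2014.

\bibitem[Metropolis et~al.(1953)]{Met53}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller.
Equation of state calculations by fast computing machines.
\emph{Journal of Chemical Physics}, 21:1087--1092, 1953.

\bibitem[Mitrophanov(2005)]{Mit05}
A.~Yu. Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{Journal of Applied Probability}, 42:1003--1014, 2005.

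\bibitem[Rudolf and Schweizer(2018)]{RS18}
D.~Rudolf and N.~Schweizer.
Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24:2610--2639, 2018.

\bibitem[Rudolf et~al.(2024)]{RSQ24}
D.~Rudolf, A.~Smith, and M.~Quiroz.
Perturbations of Markov chains.
arXiv:2404.10251, 2024.

\bibitem[Scharpfenecker and Windisch(2025)]{SW25}
P.~Scharpfenecker and T.~Windisch.
SAT-sampling for statistical significance testing in sparse contingency tables.
arXiv:2511.05709, 2025.

\bibitem[Seneta(1988)]{Sen88}
E.~Seneta.
Perturbation of the stationary distribution measured by ergodicity coefficients.
\emph{Advances in Applied Probability}, 20:228--230, 1988.

\end{thebibliography}

\appendix

\section{Stationary distribution of \texorpdfstring{$\hybridAlg$}{An(M)}}
\label{app:proof}

The only result we quote is Banach's contraction principle: if a map $T$ from a
nonempty complete metric space to itself has Lipschitz constant $c<1$, then it
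has exactly one fixed point $x^*$, and
$\operatorname{dist}(x,x^*)\le\operatorname{dist}(x,Tx)/(1-c)$ for every $x$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=c(\cW^{n-1})$ and let $S\subseteq\cF$ be arbitrary. The number $P(u,S)$
is the mean of the $[0,1]$-valued function $K(\cdot,S)$ under
$\cW^{n-1}(u,\cdot)$. Hence \eqref{eq:osc} gives $P(u,S)-P(v,S)\le c$ for all
$u,v$. Applying \eqref{eq:osc} to $g=P(\cdot,S)$ then gives
$(\mu P)(S)-(\nu P)(S)\le c\,\tv{\mu-\nu}$ for all distributions $\mu,\nu$. So
$\mu\mapsto\mu P$ is a contraction of the simplex of distributions on $\cF$. It
has exactly one fixed point $\rho_n$, and
\begin{equation}\label{eq:banach}
  \tv{\rho_n-\rho}\le\frac{\tv{\rho P-\rho}}{1-c}.
\end{equation}

As $\rho\cW=\rho$, we have $\rho P=\rho K$. The mass that $S$ gains in a
SAT-step is what flows in minus what flows out, so \eqref{eq:K} yields
\begin{equation}\label{eq:flow}
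\begin{aligned}
  (\rho P)(S)-\rho(S)
  &=\sum_{u\notin S}\sum_{v\in S}\bigl(\rho(u)K(u,v)-\rho(v)K(v,u)\bigr)\\
  &=\sum_{u\notin S}\sum_{v\in S}\bigl(p(v)-p(u)\bigr)\min\{\rho(u),\rho(v)\}.
\end{aligned}
\end{equation}
Each summand is at most $\frac{2\epsilon}{N}\rho(u)$, and $|S|\le N$. Thus
$\tv{\rho P-\rho}\le2\epsilon$, and \eqref{eq:banach} completes the proof.
\end{proof}

Uniformity of the sampler entered only in the estimate of the summands, so
this is the only step to change for the sharper statement.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Existence, uniqueness, \eqref{eq:banach} and \eqref{eq:flow} hold for every
$p$. Since $p(v)-p(u)=(p(v)-\frac1N)+(\frac1N-p(u))$, each summand in
\eqref{eq:flow} is at most
\[
  \bigl(p(v)-\tfrac1N\bigr)^+\rho(u)+\bigl(\tfrac1N-p(u)\bigr)^+\rho(v).
\]
Both $\sum_{v\in\cF}(p(v)-\frac1N)^+$ and $\sum_{u\in\cF}(\frac1N-p(u))^+$
equal the total variation distance from $p$ to the uniform distribution, which
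is at most $\eta/2$. Therefore
\[
  (\rho P)(S)-\rho(S)\le\frac\eta2\,\rho(\cF\setminus S)+\frac\eta2\,\rho(S)
  =\frac\eta2
\]
for every $S$, and \eqref{eq:banach} gives the claim.
\end{proof}

\section{A two-table example}\label{app:example}

Take the $2\times2$ independence model with all row and column sums equal to
one. The fiber is
\[
  \cF=\left\{\begin{bmatrix}1&0\\0&1\end{bmatrix},
             \begin{bmatrix}0&1\\1&0\end{bmatrix}\right\},
\]
and $\rho=(\frac12,\frac12)$. Let $m$ be the difference of the two tables. The
local walk proposes to add $m$ or $-m$, each with probability $\frac12$, and
stays in place if the result has a negative entry. All entries of $\cW$ then
equal $\frac12$, so $c(\cW^{n-1})=0$ for $n\ge2$.

Now let $p=(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$. This sampler is
$\epsilon$-uniform and has total deviation $\eta=\epsilon$. Because $\rho$ is
uniform, every SAT proposal is accepted, so $\rho_n=p$. Hence
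$\tv{\rho_n-\rho}=\epsilon/2$, and Theorem~\ref{thm:sharp} holds with equality
for every $\epsilon\in[0,1)$ and every $n\ge2$.

\end{document}
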